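# The Price of Causality: Optimal Ordering Rules for Deterring Front-Running

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who publishes a profitable blockchain transaction reveals the opportunity to every attacker. Chen, Zheng, Li, and Eyal showed that a power-weighted ordering lottery lets her deter front-running with one bid. Their lottery must be tuned to the *losing-fee rate* $\gamma$, the fraction of its bid that a losing transaction pays. This rate varies between opportunities, and the ordering rule does not see it.

We keep their payment model and study all randomized rules that see only bids and freely chosen labels, and in which no transaction affects the relative order of the others. We determine exactly what one transaction can achieve. Some rule lets the user deter at every reward $R$ and every rate $\gamma$ in a given set, with a bid of at most $\beta(\gamma)R\le R$, if and only if

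$$\sqrt{\beta(\gamma)\beta(\gamma')}\,\bigl(1+\sqrt{\gamma\gamma'}\bigr)\ge 1$$

for all rates $\gamma,\gamma'$ in the set. Moreover, no rule makes deterrence by one transaction profitable at all rewards and rates.

Two transactions remove this obstacle. We give a parameter-free rule under which they deter all attacks and earn $\gamma R/(1+3\gamma)$, for every $R$ and $\gamma$. For $\gamma\le1$, this is the outcome of a subgame-perfect $\varepsilon$-equilibrium for every $\varepsilon>0$. With $N$ transactions, the best deterrence revenue is $N\gamma R/(1+(2N-1)\gamma)$ at a known rate $\gamma\le1$. A rule fixed in advance can guarantee $(N-1+o(1))\gamma R$ as $\gamma\to0$, and no more.

## 1. Introduction

Blockchains reward users for useful transactions, such as arbitrage between exchanges. These transactions are public before they are ordered, so an attacker can copy one and try to have her copy executed first. When blocks are sorted by bid, this *front-running* drives the user's fee up to her entire reward [2].

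Chen et al. [1] proposed to remove the attacker's incentive. In their model, the first transaction for an opportunity earns a reward $R$ and pays its bid, and every later one pays $\gamma$ times its bid. Their protocol, PRECEDE, orders transactions by a lottery in which a bid $b$ has weight $b^k$. For suitable $k$, a bid below $R$ makes every response unprofitable. With $k$ tuned to $\gamma$, the user keeps $\gamma R/(1+\gamma)$.

A chain, however, has one ordering rule and many applications. Chen et al. measure rates from $0.259$ to $1.087$ on Uniswap alone, and some fee arrangements push the rate toward zero [7]. Every fixed exponent fails once $\gamma$ is small enough. This leaves the central design question open: can one rule protect every opportunity, and how much of the reward can it leave to the user?

We answer this question for all rules that see only bids and freely chosen labels, and in which no transaction affects the relative order of the others (§3).

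We first characterize the costs at which a single transaction can deter (§4). The only obstacle is that the defense of one opportunity can be reused to attack another. This gives one inequality for each pair of rates, and we construct a rule for every cost profile that satisfies these inequalities. The same obstacle shows that the three goals of [1], Causal Ordering, Anti-Spam, and Profitability, cannot hold together at all rewards and rates.

We then present two rules (§5). The *Flip rule* is for a designer who knows a lower bound $\gamma_0\le1$ on the rate. It has the best possible single-transaction revenue at $\gamma_0$ and, subject to that, at every higher rate. For fixed $\gamma$ and small $\gamma_0$, the user keeps about $2\sqrt{\gamma\gamma_0}$ of the reward. Any version of PRECEDE that protects $\gamma_0$ leaves her only $O(\gamma_0\log(\gamma/\gamma_0))$.

The *Coin rule* has no parameter. It lets the user deter profitably at every reward and rate by publishing two transactions. For $\gamma\le1$, she earns at least half of what optimally tuned PRECEDE gives her, and the ratio tends to one as $\gamma\to0$.

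Deterrence is also rational under both rules (§6). In the alternating game of [1], with any finite number of steps and unrestricted spam, it is the outcome of a subgame-perfect $\varepsilon$-equilibrium for every $\varepsilon>0$. This holds for the Flip rule at all $\gamma\ge\gamma_0$ and for the Coin rule at all $\gamma\le1$.

Finally, we determine what further transactions are worth when $\gamma\le1$ (§7). At a known rate we find the exact optimum for each number of transactions, and it never exceeds $R/2$. To first order in $\gamma$, not knowing the rate costs exactly one transaction.

Our contributions are thus (1) the exact frontier of single-transaction deterrence; (2) an impossibility for rules that must serve all rates; (3) an optimal rule for rates above a known bound; (4) a parameter-free rule that uses two transactions; (5) equilibrium proofs for these two rules, in the sense above; and (6) tight bounds relating revenue to the number of transactions.

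## 2. Related Work

The closest work is PRECEDE [1]. We take from it the payment model, the three goals, the alternating game, and the principle of enforcing causality by entry deterrence. It optimizes the exponent within one family of lotteries and gives no bound for other rules. We show that its tuned revenue is optimal for one transaction at a known rate, but can be far from optimal over a range of rates.

Other defenses use information that our rules do not. Order-fair protocols use arrival times [3], and Feng et al. [4] recently showed that receipt evidence alone cannot always separate an early transaction from a fast response. Commitment schemes hide contents [5], and application-level sequencing uses the meaning of transactions [6].

Zhu et al. [7] analyze simultaneous bidding with partial fees for losers under descending-bid ordering. Mazorra et al. [8] and Wang et al. [9] analyze equilibrium spam. These works study given ordering rules, whereas we optimize over the rule.

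In contest theory, power weights go back to Tullock [10]. Letina et al. [11] design contest success functions to induce effort and find that an intermediate degree of competition is optimal. Our objective is the first mover's cost of deterrence when the prize and the losers' payment are unknown. At $\gamma_0=1$, the pairwise probabilities of the Flip rule are those of a serial contest of Alcalde and Dahm [12].

Our construction for the frontier uses three known ideas: Pólya's representation of convex functions as mixtures of triangular ones [13], its implementation by randomly shifted grids [14], and Rabinovitch's result that a semiorder is an intersection of three linear orders [15].

## 3. Model

We specify payments (§3.1), ordering rules (§3.2), and the design goal (§3.3).

### 3.1 Participants and Reward

A user discovers an *opportunity* $(R,\gamma)$ with $R,\gamma>0$. Attackers learn it once she publishes. Participants maximize expected revenue, and all published transactions are included in the block. As in [1], there is no fixed fee, and payments do not return to the participants.

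The first transaction in the order *wins*. Write $v(b)=R-(1-\gamma)b$. A transaction with bid $b>0$ that wins with probability $q$ has revenue

$$q(R-b)-(1-q)\gamma b\;=\;q\,v(b)-\gamma b. \tag{1}$$

This is non-positive exactly when $b$ is at least the *break-even bid*

$$\varphi(q)=\frac{qR}{\gamma+(1-\gamma)q},$$

which increases in $q$ from $\varphi(0)=0$ to $\varphi(1)=R$.

### 3.2 Ordering Rules

Each transaction carries a *message*, consisting of its bid and a label. The rule specifies which messages are valid, and anyone may use any valid message. A label can hold arbitrary information, such as a declared reward or rate.

**Definition 1 (Ordering rule).** A *rule* maps each finite family of transactions to a random total order, subject to two conditions.

- *Blindness.* The distribution depends only on the messages. In particular, transactions with equal messages are treated symmetrically.
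- *Independence.* Deleting a transaction does not change the distribution of the relative order of the others.

Chen et al. require that unrelated transactions not affect a competition. A blind rule cannot tell which transactions are related, so their requirement becomes Independence. PRECEDE, descending-bid ordering, and uniform ordering are all rules. In our constructions, ties left unspecified are broken by independent uniform draws.

### 3.3 Goal

The goals of [1] are that attackers never win (*Causal Ordering*), that each participant publishes at most one transaction (*Anti-Spam*), and that the user earns positive revenue (*Profitability*).

**Definition 2 (Deterrence).** A *bundle* is a nonempty finite family of transactions. It *deters* $(R,\gamma)$ if every single transaction added to it has non-positive revenue. Its *revenue* is the total revenue of its transactions when nothing is added.

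Deterrence is necessary for Causal Ordering in equilibrium when the attacker moves last. An attacker who never wins publishes nothing, and this is optimal only if the user's final bundle deters. Deterrence also excludes attacks by many transactions or many attackers.

**Lemma 1 (Spam does not help an attacker).** *If $B$ deters, then in every family containing $B$, each transaction outside $B$ has non-positive revenue.*

Indeed, to win, such a transaction must precede all of $B$. By Independence, this has the same probability as when it is added alone. The lemma follows because $\varphi$ is increasing.

## 4. The Deterrence Frontier

A rule *supports cost $\beta$ at rate $\gamma$* if, for every $R>0$, some single transaction with bid at most $\beta R$ deters $(R,\gamma)$. The user then keeps at least a share $1-\beta$ of the reward.

**Theorem 1 (Deterrence frontier).** *Let $\Gamma\subseteq(0,\infty)$ be nonempty and let $\beta:\Gamma\to(0,1]$. Some rule supports cost $\beta(\gamma)$ at every $\gamma\in\Gamma$ if and only if*

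$$\sqrt{\beta(\gamma)\beta(\gamma')}\,\bigl(1+\sqrt{\gamma\gamma'}\bigr)\ge1\qquad\text{for all }\gamma,\gamma'\in\Gamma. \tag{2}$$

*The rule can be chosen to use no labels and to depend only on ratios of bids.*

Taking $\gamma'=\gamma$ gives $\beta(\gamma)\ge1/(1+\gamma)$, which tuned PRECEDE attains. We now give the tools for necessity (§4.1) and sufficiency (§4.2). Appendix B combines them.

### 4.1 Exchanging Defenses

**Lemma 2 (Exchange inequality).** *Suppose a transaction with bid at most $a$ deters $(R,\gamma)$, and one with bid at most $a'$ deters $(R',\gamma')$. If $a'<R$ and $a<R'$, then*

$$(R-a')(R'-a)\le\gamma\gamma'aa'.$$

To prove this, use each message to attack the other. If the second precedes the first with probability $p$, deterrence gives

$$p(R-a')\le(1-p)\gamma a',\qquad (1-p)(R'-a)\le p\gamma'a.$$

These inequalities force $0<p<1$, and their product is the claim.

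**Corollary 1 (No universal rule with one transaction).** *Suppose a transaction with bid $a<R$ deters some $(R,\gamma)$. For every $R'\in(a,R)$ and all sufficiently small $\gamma'$, no transaction with bid at most $R'$ deters $(R',\gamma')$.*

This is Lemma 2 with $a'=R'$. Hence no rule achieves Causal Ordering, Anti-Spam, and Profitability in equilibrium for all $R>0$ and all $\gamma\in(0,1]$.

### 4.2 From Pairwise Odds to a Total Order

Condition (2) concerns pairs of transactions, but a rule must order a whole block. Not every system of pairwise probabilities comes from a random total order. The following class does.

**Lemma 3 (Convex odds are realizable).** *Let $h:(0,\infty)\to[0,1]$ be convex and non-increasing, with limit $0$ at infinity. There is a rule, depending only on ratios of bids, in which a bid $b$ precedes a bid $be^t$ with probability $h(t)/(1+h(t))$ for every $t>0$.*

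The rule mixes descending order with two elementary rules. For a width $w>0$, draw $U$ uniformly from $[0,2w)$. Cut the axis of log-bids into *bands* $[U+nw,\,U+(n+1)w)$, $n\in\mathbb Z$.

- $\mathrm{Reverse}(w)$ puts higher bands first and sorts each band by *ascending* bid.
- $\mathrm{Lift}(w)$ adds $w$ to every log-bid in an even band and sorts by descending result. Equal results are sorted by descending bid.

Appendix A gives the mixture.

## 5. Two Ordering Protocols

We give an optimal rule for rates above a known bound (§5.1) and a rule for all rates (§5.2).

### 5.1 The Flip Rule

Fix $\gamma_0\in(0,1]$ and put $\theta=(1-\gamma_0)/(1+\gamma_0)$.

> **Algorithm 1: Flip rule with parameter $\gamma_0$**
> 1. With probability $1/2$, sort by descending bid and stop. Call such a block *plain*.
> 2. Otherwise the block is *flipped*. Draw an integer $\Lambda\ge1$ with $\Pr[\Lambda=j]=(1-\theta)\theta^{j-1}$, and independent unit exponentials $E_1,E_2$.
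> 3. Apply $\mathrm{Reverse}(w)$ with $w=(E_1+E_2)/\Lambda$.

**Theorem 2 (Optimality of the Flip rule).** *At every $\gamma\ge\gamma_0$, every bid of at least $\beta^*(\gamma)R$ deters $(R,\gamma)$ under the Flip rule, where*

$$\beta^*(\gamma)=\frac{1+\gamma_0}{(1+\sqrt{\gamma\gamma_0})^2}<1.$$

*No rule supports a lower cost at $\gamma_0$. A rule that supports $\beta^*(\gamma_0)$ at $\gamma_0$ supports no cost below $\beta^*(\gamma)$ at any $\gamma\ge\gamma_0$. A rule that merely supports cost $1$ at $\gamma_0$ supports no cost below $\beta^*(\gamma)/(1+\gamma_0)$.*

The rule lets a lower bid overtake a higher one as often as deterrence at $\gamma_0$ permits. Overbidding is then as risky as it can be, which helps at every higher rate. Appendix C gives the proof.

For fixed $\gamma$ and $\gamma_0\to0$, the user's share is $(2+o(1))\sqrt{\gamma\gamma_0}$. In comparison, the least cost of PRECEDE [1, Lemma 1] is

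$$\left(\frac{(k-1)^{k-1}}{\gamma k^k}\right)^{1/k}>(ek\gamma)^{-1/k}\ge1-\frac{\ln(ek\gamma)}{k}.$$

Supporting cost $1$ at $\gamma_0$ therefore requires $k>1/(e\gamma_0)$. The function $\ln(ek\gamma)/k$ decreases for $k\ge1/\gamma$. So at every $\gamma\ge e\gamma_0$, such an exponent leaves a share below $e\gamma_0\ln(\gamma/\gamma_0)$. The Flip rule improves on this by an unbounded factor as $\gamma_0\to0$.

### 5.2 The Coin Rule

Corollary 1 holds because a defense at a tiny rate must almost surely beat every noticeably lower bid. Such a transaction is a nearly risk-free attack on other opportunities. We avoid this by making every transaction fail half the time, while letting the user buy two that never fail together.

For each number $c>0$, the random beacon defines an independent fair coin, *coin $c$*. It can be computed by hashing $c$ with the beacon. Each transaction carries one of three kinds of label, and is *active* when the condition in its label holds.

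- $\mathrm{heads}(c)$ requires coin $c$ to show heads. It is valid with any bid.
- $\mathrm{tails}(c)$ requires coin $c$ to show tails. It is valid only with bid exactly $c$.
- A *pair label* prescribes the outcomes of two distinct coins. It is valid with any bid.

> **Algorithm 2: Coin rule**
> 1. List the active transactions by descending bid.
> 2. Append the inactive transactions by descending bid.

The user computes $c^*=\varphi(1/4)=R/(1+3\gamma)$. She publishes a *main* transaction with bid $c^*$ and label $\mathrm{tails}(c^*)$. She also publishes a *guard* with bid $\varphi(1/2)=R/(1+\gamma)$ and label $\mathrm{heads}(c^*)$. She does not use pair labels, which serve to make her deviations unprofitable (§6).

**Theorem 3 (Two transactions suffice).** *For every $R,\gamma>0$, this bundle deters $(R,\gamma)$ and has revenue $\gamma R/(1+3\gamma)$. It still deters if the guard's bid is raised.*

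*Proof.* Exactly one of the two transactions is active. Consider an added transaction with bid $x$.

If $x<c^*$, it never wins. If $x\ge\varphi(1/2)$, it is unprofitable, because it is active with probability at most $1/2$.

If $c^*\le x<\varphi(1/2)$, it can win only when it is active and coin $c^*$ shows tails. This has probability at most $1/4$ for every label except $\mathrm{tails}(c^*)$. That label forces a tie with the main transaction, so it wins with probability $1/4$. Since $x\ge\varphi(1/4)$, the revenue is non-positive.

Finally, the guard breaks even. As $v(c^*)=4\gamma c^*$, the main transaction earns $v(c^*)/2-\gamma c^*=\gamma c^*$. ∎

## 6. Game-Theoretic Analysis

A user who can deter might still prefer to bid less, to spam, or to tolerate an attacker. We define the game (§6.1), bound her revenue in its final states (§6.2), and derive the equilibria (§6.3).

### 6.1 Game Model

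The user and one attacker alternate for $2m$ steps, where $m\ge1$. The user moves first, and all moves are observed. A move publishes finitely many transactions, possibly none, and may raise the player's earlier bids. A raised transaction keeps its label and must remain valid. The attacker can act only after the user has published. Payoffs are the revenues in the final state.

Under our rules, an arbitrarily small change of bid can break a tie, so exact best responses need not exist off the equilibrium path. We therefore use *subgame-perfect $\varepsilon$-equilibria*, in which no player can gain more than $\varepsilon$ in any subgame.

**Definition 3 (Equilibrium outcome).** A bundle $B$ is an *equilibrium outcome* if, for every $m$ and every $\varepsilon>0$, there is a pure subgame-perfect $\varepsilon$-equilibrium in which the user publishes $B$ at the first step and nobody acts afterwards.

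The bundle does not depend on $\varepsilon$. An equilibrium outcome therefore deters exactly, and the bounds of §4 apply to it.

### 6.2 Stable States

Call a state in which the user has published *$\varepsilon$-stable* if the attacker's revenue is at least $-\varepsilon$ and no further move of hers raises it by more than $\varepsilon$.

**Lemma 4 (Stable states of the Flip rule).** *Let $\gamma\ge\gamma_0$. In every $\varepsilon$-stable state, the user earns at most $(1-\beta^*(\gamma))R+C\varepsilon$, where $C$ depends only on $\gamma$ and $\gamma_0$.*

**Lemma 5 (Stable states of the Coin rule).** *Let $\gamma\le1$. In every $\varepsilon$-stable state, the user earns at most $\gamma R/(1+3\gamma)+\varepsilon$.*

Both proofs use *shadows*. A shadow has almost the same bid as one of the user's transactions and wins in its place. It transfers that transaction's revenue to the attacker, so stability limits the revenue of everything that can be shadowed. Appendices D and E give the details.

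### 6.3 Equilibrium

**Theorem 4 (Deterrence is an equilibrium outcome).** *Let $R>0$.*

1. *Under the Flip rule, the single bid $\beta^*(\gamma)R$ is an equilibrium outcome for every $\gamma\ge\gamma_0$.*
2. *Under the Coin rule, the bundle of Theorem 3 is an equilibrium outcome for every $\gamma\in(0,1]$.*

Appendix F derives this from the two lemmas. The Flip rule thus meets all three goals on $[\gamma_0,\infty)$. The Coin rule meets Causal Ordering and Profitability on all of $(0,1]$, and by Corollary 1 its second transaction is unavoidable.

As in [1], the theorem asserts existence, not uniqueness. In particular, the guard only breaks even, so the user's incentive to publish it is weak.

## 7. Number of Transactions and User Revenue

In this section $\gamma\le1$. For a given rule, let $s_N(\gamma)$ be the share that the user can secure at every reward with at most $N$ transactions:

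$$s_N(\gamma)=\inf_{R>0}\ \sup\bigl\{\mathrm{revenue}(B)/R:\ B\text{ deters }(R,\gamma),\ |B|\le N\bigr\}.$$

The upper bounds below apply to every equilibrium outcome. The constructions are deterrence guarantees, and we do not claim that their bundles are equilibrium outcomes.

### 7.1 A Known Rate

**Theorem 5 (Optimal share at a known rate).** *For $\gamma\in(0,1]$ and $N\ge1$, the maximum of $s_N(\gamma)$ over all rules is*

$$\frac{N\gamma}{1+(2N-1)\gamma}.$$

The upper bound comes from an attacker who copies one of the user's transactions. The matching rule has $N$ randomly ordered lanes and runs the Flip rule in each. Appendix G gives the proof, and also the share at rates above the one for which the lanes are tuned.

The table compares shares at the two Uniswap rates used in [1].

| Rule | Transactions | $\gamma=0.259$ | $\gamma=0.867$ |
|---|---|---|---|
| PRECEDE, $k=3.01$, as in [1] | 1 | 0.170 | 0.445 |
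| PRECEDE, tuned to $0.259$ | 1 | 0.206 | 0.381 |
| Flip, $\gamma_0=0.259$ | 1 | 0.206 | 0.420 |
| Coin, no parameter | 2 | 0.146 | 0.241 |
| Two lanes, tuned to $0.259$ | 2 | 0.292 | 0.461 |

On this narrow range, the first row lies almost on the frontier (2), so a clear gain at both rates needs a second transaction. Wider ranges favor the new rules. With $\gamma_0=0.01$, the Anti-Spam bound of [1] requires $k\ge69.6$, and PRECEDE leaves at most about $0.072R$ at $\gamma=1$. There the Flip rule leaves $0.165R$ and the Coin rule leaves $0.25R$.

### 7.2 An Unknown Rate

By Theorem 5, a tuned rule yields about $\gamma R$ per transaction when $\gamma$ is small. A fixed rule yields this for all transactions but one.

**Theorem 6 (An unknown rate costs one transaction).** *For every rule and every $N\ge1$,*

$$\limsup_{\gamma\to0}\ s_N(\gamma)/\gamma\le N-1.$$

*There is a single rule with $\lim_{\gamma\to0}s_N(\gamma)/\gamma=N-1$ for every $N\ge2$.*

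The lost transaction is the one with the highest bid. An attacker can overbid it with a transaction borrowed from the defense of a much smaller rate. Appendix H gives the proof. In particular, the Coin rule is optimal to first order among rules that use two transactions.

If the number of transactions is unrestricted, knowledge of the rate has no value.

**Proposition 1 (Approaching one half).** *There is a single rule with $s_N(\gamma)\ge\frac12-\frac{1-\gamma}{2N\gamma}$ for all $N\ge1$ and $\gamma\in(0,1]$.*

Appendix I gives the rule. By Theorem 5, no rule exceeds one half.

## 8. Conclusion

Under the payment model of PRECEDE, the cost of deterrence by one transaction is governed by a single inequality between pairs of rates. Blind, independent ordering cannot protect every opportunity profitably with one transaction, but it can with two. At rates up to one, deterrence always costs at least half of the reward. Leaving the user more requires different payments, or an ordering procedure that gives up Blindness or Independence.

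## References

[1] H. Chen, X. Zheng, J. Li, and I. Eyal, "Time is money: Incentivized causal transaction ordering," arXiv:2607.11496, 2026.

[2] P. Daian et al., "Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability," IEEE S&P, 2020.

[3] M. Kelkar, F. Zhang, S. Goldfeder, and A. Juels, "Order-fairness for Byzantine consensus," CRYPTO, 2020.

[4] H. Feng, D. Wu, and J. Liu, "Causal overtaking in fair transaction ordering," arXiv:2611.26100, 2026.

[5] A. Canidio and V. Danos, "Commitment against front running attacks," arXiv:2301.13785, 2023.

[6] A. Canidio, "Ordering by unanimity: Giving applications sequencing rights without breaking composability," arXiv:2607.06144, 2026.

[7] B. Z. Zhu, X. Wan, C. C. Moallemi, D. Robinson, and B. Bachu, "Quantifying the value of revert protection," arXiv:2410.19106, 2024.

[8] B. Mazorra, C. Schlegel, and A. Mamageishvili, "Timing games: Probabilistic backrunning and spam," arXiv:2602.22032, 2026.

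[9] W. Wang, A. Saraf, L. Heimbach, K. Babel, and F. Zhang, "Blockspace under pressure: An analysis of spam MEV on high-throughput blockchains," arXiv:2604.00234, 2026.

[10] G. Tullock, "Efficient rent seeking," in *Toward a Theory of the Rent-Seeking Society*, 1980.

[11] I. Letina, S. Liu, and N. Netzer, "Optimal contest design: Tuning the heat," *Journal of Economic Theory*, vol. 213, 2023.

[12] J. Alcalde and M. Dahm, "Tullock and Hirshleifer: A meeting of the minds," *Review of Economic Design*, vol. 11, 2007.

[13] G. Pólya, "Remarks on characteristic functions," Berkeley Symposium on Mathematical Statistics and Probability, 1949.

[14] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," NIPS, 2007.

[15] I. Rabinovitch, "The dimension of semiorders," *Journal of Combinatorial Theory, Series A*, vol. 25, 1978.

## Appendix A. Proof of Lemma 3

Each elementary rule sorts by a key that depends only on the transaction and on shared randomness. Any mixture of them therefore satisfies Definition 1. The uniform offset $U$ makes the distribution invariant under scaling of all bids.

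Consider log-bids $y$ and $y+t$ with $t>0$. Call it an *upset* if the lower bid goes first.

- Under $\mathrm{Reverse}(w)$, an upset occurs exactly when both lie in one band. This has probability $(1-t/w)_+$.
- Under $\mathrm{Lift}(w)$, it occurs exactly when $t<w$, $y$ lies in an even band, and $y+t$ lies in the next band. This has probability $\frac{t}{2w}\mathbf 1[t<w]$.

The first probability plus twice the second equals $\mathbf 1[t<w]$.

Now split the target probability as

$$\frac{h}{1+h}=\frac h4+D,\qquad D=\frac{h}{1+h}-\frac h4.$$

The function $h/4$ is bounded, convex, and decreases to zero. Hence

$$h(t)/4=\int(1-t/w)_+\,\mu(dw),\qquad \mu(dw)=w\,h''(dw)/4,$$

where $h''$ is the second-derivative measure. Letting $t\downarrow0$ shows that $\mu$ has mass $h(0+)/4\le1/4$.

The map $z\mapsto z/(1+z)-z/4$ increases from $0$ to $1/4$ on $[0,1]$. So $D$ is continuous, non-increasing, at most $1/4$, and tends to zero. Hence $D(t)=\nu((t,\infty))$ for a measure $\nu$ on $(0,\infty)$ of mass at most $1/4$.

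Run $\mathrm{Reverse}(w)$ with weight $(\mu+\nu)(dw)$ and $\mathrm{Lift}(w)$ with weight $2\nu(dw)$. The total weight is at most $1/4+3/4=1$. Assign the remainder to descending order. The upset probability is then $h(t)/4+\nu((t,\infty))=h(t)/(1+h(t))$. ∎

## Appendix B. Proof of Theorem 1

*Necessity.* Let $g=\sqrt{\beta(\gamma)\beta(\gamma')}$. We may assume $g<1$. Choose $R=\sqrt{\beta(\gamma')}$ and $R'=\sqrt{\beta(\gamma)}$. The two opportunities are deterred by bids of at most $a=\beta(\gamma)R=gR'$ and $a'=\beta(\gamma')R'=gR$. Lemma 2 gives $(1-g)^2\le\gamma\gamma'g^2$, which is (2).

*Sufficiency.* Put $\rho(\gamma)=1/\beta(\gamma)\ge1$ and

$$h(t)=\sup_{\gamma'\in\Gamma}\frac{(\rho(\gamma')e^{-t}-1)_+}{\gamma'}.$$

Condition (2) with equal rates gives $\rho(\gamma')\le1+\gamma'$, so $h(t)\le e^{-t}$. As a supremum of convex non-increasing functions, $h$ is convex and non-increasing. Take the rule of Lemma 3.

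Fix $\gamma\in\Gamma$, write $\rho=\rho(\gamma)$, and let the user bid $a=R/\rho$. A bid $x$ that wins with probability $p$ is unprofitable exactly when $p(R/x-1)\le(1-p)\gamma$. There are three cases.

If $x=a$, then $p=1/2$, and the condition is $\rho\le1+\gamma$.

If $x=ae^t$ with $t>0$, then $(1-p)/p=h(t)$. The condition is $\rho e^{-t}-1\le\gamma h(t)$, which holds by the definition of $h$.

If $x=ae^{-t}$ with $t>0$, then $p/(1-p)=h(t)$. The condition is $h(t)(\rho e^t-1)\le\gamma$. For any $\gamma'\in\Gamma$, with $\rho'=\rho(\gamma')$, the AM–GM inequality gives

$$(\rho'e^{-t}-1)(\rho e^t-1)=\rho\rho'+1-\rho'e^{-t}-\rho e^t\le\bigl(\sqrt{\rho\rho'}-1\bigr)^2. \tag{3}$$

By (2) and $\rho\rho'\ge1$, the right side is at most $\gamma\gamma'$. Dividing by $\gamma'$ and taking the supremum gives the condition. ∎

## Appendix C. Proof of Theorem 2

*Step 1: Pairwise probabilities.* Given $\Lambda=j$, the width has density $j^2we^{-jw}$. Two log-bids at distance $t$ then share a band with probability

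$$\int_t^\infty(w-t)j^2e^{-jw}\,dw=e^{-jt}.$$

Averaging over $j$ gives $(1-\theta)/(e^t-\theta)$. So for $x\le y$, the bid $x$ precedes the bid $y$ with probability

$$\kappa(x,y)=\frac{\gamma_0x}{(1+\gamma_0)y-(1-\gamma_0)x}=\frac{x}{(y-x)/\gamma_0+y+x}. \tag{4}$$

Write $\rho=1/\beta^*(\gamma)$ and $\rho_0=1+\gamma_0$. Then $(\sqrt{\rho\rho_0}-1)^2=\gamma\gamma_0$. Also $\rho\ge\rho_0>1$ because $\gamma\ge\gamma_0$, and $\rho\le1+\gamma$ by Cauchy–Schwarz.

An attacker's revenue is non-decreasing in $R$. It therefore suffices to show that a bid $a$ deters at reward $R=\rho a$.

*Step 2: Lower or equal bids.* Replacing $\gamma_0$ by $\gamma$ cannot decrease (4). Thus, for $x\le a$,

$$\kappa(x,a)\bigl((1+\gamma)a-(1-\gamma)x\bigr)\le\gamma x. \tag{5}$$

Since $R\le(1+\gamma)a$, this gives $\kappa(x,a)v(x)\le\gamma x$.

*Step 3: Higher bids.* For $t\ge0$, the odds that a bid $ae^t$ loses to $a$ are $\gamma_0/(\rho_0e^t-1)$. This bid is therefore unprofitable exactly when

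$$(\rho e^{-t}-1)(\rho_0e^t-1)\le\gamma\gamma_0.$$

The inequality holds by (3). Equality holds at $e^t=\sqrt{\rho/\rho_0}$, so the bid $a\sqrt{\rho/\rho_0}$ breaks even at reward $\rho a$. We use this in Appendix D.

*Step 4: Optimality.* Condition (2) with both rates equal to $\gamma_0$ gives $\beta(\gamma_0)\ge1/(1+\gamma_0)=\beta^*(\gamma_0)$. With rates $\gamma$ and $\gamma_0$ it gives

$$\beta(\gamma)\ge\frac1{\beta(\gamma_0)(1+\sqrt{\gamma\gamma_0})^2}.$$

Substituting $\beta(\gamma_0)=1/(1+\gamma_0)$ and $\beta(\gamma_0)=1$ yields the last two claims. ∎

## Appendix D. Proof of Lemma 4

Let $u_U$ and $u_A$ be the revenues of the user and the attacker, and let $a$ be the highest bid in the state. Keep $\rho,\rho_0,\kappa$ from Appendix C and put $u^*=(1-1/\rho)R$. In a plain block the highest bid wins. In a flipped block the lowest bid in the band of $a$ wins.

*Case 1: $\rho a\ge R$.* One transaction with bid $a$ deters, so all others have non-positive revenue by Lemma 1. That transaction earns at most $(R-a)_+\le u^*$. Hence $u_U\le u^*$.

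In the remaining cases $\rho a<R$. All bids are then below $R$, so $v$ is positive at each of them.

*Case 2: The attacker has a transaction with bid $a$.* Let her raise it to $a+\delta$. For each user transaction with bid $b$, let her also add a shadow with bid $b-\delta$.

As $\delta\downarrow0$, with probability tending to one, each new bid lies in the band of the bid it came from. The attacker then wins in both plain and flipped blocks, with a bid within $\delta$ of the former winning bid.

By (1), in the limit she gains the terms $q\,v(b)$ of all the user's transactions and pays an additional $\gamma b$ for each. Her gain thus tends to $u_U$, and stability gives $u_U\le\varepsilon$.

*Case 3: Only the user has bid $a$.* We show that $\rho a$ must be close to $R$.

First, let the attacker add a bid $a+\delta$. It takes every plain block from the user and, in the limit, changes no flipped block. Stability gives $v(a)/2-\gamma a\le\varepsilon$, that is,

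$$R\le(1+\gamma)a+2\varepsilon. \tag{6}$$

Second, we bound the attacker's existing bids $x_1\ge x_2\ge\cdots$. Let $q_i$ be their winning probabilities and let $S=\sum_{i\ge2}x_i$. She wins only in a flipped block in which $x_1$ shares a band with $a$. Hence $\sum_iq_i\le\kappa(x_1,a)\le1/2$. Using $v(x_i)=v(x_1)+(1-\gamma)(x_1-x_i)$, we get

$$u_A\le\bigl[\kappa(x_1,a)v(x_1)-\gamma x_1\bigr]+\sum_{i\ge2}\bigl[(1-\gamma)q_i(x_1-x_i)-\gamma x_i\bigr].$$

The first bracket is at most $\varepsilon$ by (5) and (6). For the others, (4) gives

$$q_i(x_1-x_i)\le\kappa(x_i,a)(a-x_i)\le\frac{\gamma_0}{1+\gamma_0}x_i.$$

With $d=\gamma-\gamma_0/(1+\gamma_0)>0$, we obtain $u_A\le\varepsilon-dS$. This also holds if she has no transaction. Since $u_A\ge-\varepsilon$, it follows that $S\le2\varepsilon/d$.

Third, let her raise $x_1$ to $x=a\sqrt{\rho/\rho_0}+\delta$, or publish $x$ if she has no transaction. This bid wins exactly when it precedes $a$, which has probability $1-\kappa(a,x)\ge1/2$. In the limit it breaks even at reward $\rho a$, so at reward $R$ it earns at least $(R-\rho a)/2$. Her other transactions lose at most $\gamma S$. Stability gives

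$$(R-\rho a)/2-\gamma S\le u_A+\varepsilon\le2\varepsilon.$$

Therefore $R-\rho a\le C\varepsilon$ with $C=4(1+\gamma/d)$.

Finally, at reward $\rho a$, the argument of Case 1 bounds the user's revenue by $\rho a-a\le u^*$. Raising the reward to $R$ adds at most $R-\rho a$. Hence $u_U\le u^*+C\varepsilon$. ∎

## Appendix E. Proof of Lemma 5

Let $u_U$ be the user's revenue and let $W$ be the random winning bid in the given state. If the user has transactions with tails labels, let $c$ be their highest bid. Call her transactions labeled $\mathrm{tails}(c)$ *principal*.

*Step 1: A move for the attacker.* Take $\delta>0$ below every bid in the state. The attacker adds four transactions with bid $\delta$, labeled by the four outcomes of two fixed coins. For each non-principal user transaction with bid $b$, she adds a shadow with bid $b+\delta$.

- If the original has a heads or pair label, the shadow has the same label.
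- If the original has label $\mathrm{tails}(b)$, then $b<c$. The shadow has the pair label "coin $b$ shows tails and coin $c$ shows heads."

A shadow is active only when its original is. It is also active whenever its original is active and wins. For $\mathrm{tails}(b)$, this is because a win requires the principal transactions to be inactive.

*Step 2: Its effect.* Fix the coins and tie-breaking draws.

- If nothing was active before, a new transaction with bid $\delta$ wins.
- If the former winner was active and belonged to the attacker, then it or a shadow wins.
- If the former winner was an active non-principal user transaction, then a shadow wins.

In all three cases the attacker wins with a bid of at most $W+\delta$. Since $\gamma\le1$, the value of $v$ at that bid is at least $v(W)-\delta$.

The only exception is that an active principal transaction was the winner. This has probability at most $1/2$, and then $W=c$. The attacker either loses or wins with a shadow, so she falls short of $v(W)-\delta$ by at most $v(c)_+$.

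*Step 3: Accounting.* By (1), the terms $q\,v(b)$ of the two players originally sum to $\mathbb E\,v(W)$. The shadows add the terms $-\gamma b$ of the non-principal transactions, up to $O(\delta)$.

If there is no principal transaction, the attacker thus gains at least $u_U-O(\delta)$, and $u_U\le\varepsilon$. Otherwise she gains at least $u_U+\gamma c-v(c)_+/2-O(\delta)$, so

$$u_U\le v(c)_+/2-\gamma c+\varepsilon. \tag{7}$$

She can also remove the exception by adding two more transactions with bid $c+\delta$. Their pair labels combine tails on coin $c$ with the two outcomes of another coin. They cost $2\gamma c+O(\delta)$, so this move gains at least $u_U-\gamma c-O(\delta)$. Hence

$$u_U\le\gamma c+\varepsilon. \tag{8}$$

The bound (7) decreases in $c$, and (8) increases. Both equal $\gamma c^*+\varepsilon$ at $c=c^*$. Therefore $u_U\le\gamma R/(1+3\gamma)+\varepsilon$. ∎

## Appendix F. Proof of Theorem 4

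Let $B$ be the stated bundle and $u^*>0$ its revenue. By Theorems 2 and 3, $B$ deters and continues to deter after any valid raise. Note that a transaction with a tails label cannot be raised. By Lemmas 4 and 5, the user earns at most $u^*+C\varepsilon$ in every $\varepsilon$-stable state, for a constant $C$.

Revenues are at most $R$. By backward induction, choose at each history a move within $\varepsilon/m$ of the mover's supremum. Each player moves $m$ times, so the resulting profile $\sigma$ is a subgame-perfect $\varepsilon$-equilibrium.

Consider a subgame in which the attacker has published nothing and still has a move. Under $\sigma$ she earns at least $-\varepsilon$, since she could abstain. Any further move could have been included in her last one. The final state is therefore empty or $\varepsilon$-stable. So the user earns at most $u^*+C\varepsilon$ under $\sigma$, and at most $u^*+(C+1)\varepsilon$ under any strategy of her own.

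Now change $\sigma$ along one path only: the user publishes $B$ at the first step, and both players then pass. Subgames off this path are unchanged. An attacker who leaves the path earns at most zero, by Lemma 1. A user who leaves it enters a subgame of the kind just considered and gains at most $(C+1)\varepsilon$.

The new profile is thus a subgame-perfect $(C+1)\varepsilon$-equilibrium, and $\varepsilon$ was arbitrary. ∎

## Appendix G. Proof of Theorem 5

*Upper bound.* Consider a transaction with bid $b$ that wins with probability $q$ in a deterring bundle. Add a copy of it. By Independence, the original or the copy wins with probability at least $q$. By Blindness, the copy wins with probability at least $q/2$.

Deterrence therefore requires $b\ge\varphi(q/2)=qR/(2\gamma+(1-\gamma)q)$. The original earns

$$qR-b\bigl(\gamma+(1-\gamma)q\bigr)\le\frac{\gamma qR}{2\gamma+(1-\gamma)q}\le\gamma R. \tag{9}$$

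For $\gamma\le1$, the middle expression is concave in $q$ and vanishes at zero. The winning probabilities of at most $N$ transactions sum to one. By Jensen's inequality, the total revenue is at most $N\gamma R/(1+(2N-1)\gamma)$.

*Construction.* For any rate $\gamma\le1$, write $\hat\gamma=N\gamma/(1+(N-1)\gamma)$. This lies in $(0,1]$ and increases with $\gamma$.

Fix $\gamma_0\le\gamma$. Each label names one of $N$ lanes. The rule orders the lanes uniformly at random and, independently, orders each lane by the Flip rule with parameter $\hat\gamma_0$.

The user bids $a$ in every lane. With $L=1+(N-1)\gamma$, she pays $La$ in total. An added bid $x$ wins with probability $p/N$, where $p$ is its probability of preceding $a$ under the Flip rule. Its revenue is

$$\frac pN\,v(x)-\gamma x=\frac1N\Bigl[p\bigl(R-(1-\hat\gamma)Lx\bigr)-\hat\gamma Lx\Bigr].$$

The Flip rule depends only on ratios, so the bracket is the revenue of a bid $Lx$ against a bid $La$ at rate $\hat\gamma$. By Theorem 2, the user can deter while keeping the share

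$$1-\frac{1+\hat\gamma_0}{\bigl(1+\sqrt{\hat\gamma\hat\gamma_0}\bigr)^2}.$$

For $\gamma_0=\gamma$, this equals $\hat\gamma/(1+\hat\gamma)=N\gamma/(1+(2N-1)\gamma)$. ∎

## Appendix H. Proof of Theorem 6

*Upper bound.* Suppose the bound fails. Then there are $\eta>0$ and a set $\Gamma\subseteq(0,1]$ with infimum zero that have the following property. For every $R>0$ and $\gamma\in\Gamma$, some bundle $B(R,\gamma)$ of at most $N$ transactions deters and earns at least $(N-1+\eta)\gamma R$.

By (9), each transaction in such a bundle earns at most $\gamma R$. Hence each earns at least $\eta\gamma R$, and its bid is below $R$.

Let $M(R,\gamma)$ be the largest winning probability in $B(R,\gamma)$. Let $M^*\ge1/N$ be the infimum of $M$ over all $R>0$ and $\gamma\in\Gamma$.

Fix $B=B(R,\gamma)$, and let $a<R$ be its highest bid. Choose $R'\in(a,R)$ and put $B'=B(R',\gamma')$, where $\gamma'\to0$ within $\Gamma$. Since $B'$ deters, each transaction of $B$ precedes all of $B'$ with probability at most $\gamma'a/(R'-a)$. By Independence and a union bound, the first transaction of $B'$ precedes all of $B$ with probability $1-o(1)$.

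Some transaction of $B'$ is first in $B'$ with probability at least $M^*$. Used alone against $B$, it therefore wins with probability at least $M^*-o(1)$. Its bid is below $R'$ and $B$ deters, so $R'\ge\varphi(M^*)$, where $\varphi$ refers to $(R,\gamma)$. Letting $R'\downarrow a$ gives $a\ge\varphi(M^*)$, that is, $M^*v(a)\le\gamma a$.

The revenue of a transaction of $B$ with bid $a$ now yields

$$\eta\gamma R\le M(R,\gamma)\,v(a)-\gamma a\le\gamma R\left(\frac{M(R,\gamma)}{M^*}-1\right).$$

Thus $M(R,\gamma)\ge(1+\eta)M^*$ for all $R$ and all $\gamma\in\Gamma$. This contradicts the definition of $M^*$.

*Construction.* A *menu* is a finite list of distinct bids with probabilities in $(0,1/2]$ that sum to one. A transaction's label is a menu containing its bid. The beacon draws one bid from each distinct menu, independently, and a transaction is active if its bid is drawn from its menu. Transactions are then ordered as in Algorithm 2.

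Let $N\ge2$, put $\tau=\gamma^{1/N}$, and take $\gamma$ small enough that $\tau<1/2$. Define

$$Q_1=1,\qquad Q_j=\tau^{j-2}/2\quad(2\le j\le N),\qquad Q_{N+1}=0.$$

The user takes the menu with bids $b_j=\varphi(Q_j/2)$ and probabilities $q_j=Q_j-Q_{j+1}$, and publishes all $N$ entries. The bids decrease in $j$.

An added bid below $b_N$ never wins. Consider an added bid in $[b_j,b_{j-1})$, where $b_0=\infty$.

- With the user's menu, it is a copy of entry $j$ and wins with probability $q_j/2\le Q_j/2$.
- With another menu, it must be active while the user's draw has index at least $j$. These events are independent, so it wins with probability at most $Q_j/2$.

Its bid is at least $\varphi(Q_j/2)$, so the bundle deters.

Since $Q_jv(b_j)=2\gamma b_j$, entry $j$ earns $\gamma b_j(2q_j/Q_j-1)$. This is zero for $j=1$ and at least $(1-2\tau)\gamma b_N$ for $j\ge2$. As $\gamma\to0$, both $\tau$ and $\gamma/Q_N$ tend to zero, so $b_N/R\to1$. The share is therefore at least $(N-1-o(1))\gamma$, uniformly in $R$. ∎

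## Appendix I. Proof of Proposition 1

A label is a pair of integers $(n,i)$ with $1\le i\le n$. The beacon draws one uniform point of $[0,1)$, and a transaction is active if the point lies in $[(i-1)/n,\,i/n)$. Active transactions come first, ordered by the weighted lottery of [1] with weight $(nb)^2$ for a bid $b$. Inactive transactions follow in uniformly random order.

Let $D=R/(2\gamma)$. The user publishes the labels $(N,1),\dots,(N,N)$, each with bid $D/N$. Exactly one is active, and it has weight $D^2$. An added transaction with bid $x$ and label $(n,i)$ wins with probability

$$p=\frac1n\cdot\frac{(nx)^2}{(nx)^2+D^2}\le\frac{x}{2D}=\frac{\gamma x}{R}.$$

Since $\gamma\le1$, its revenue is at most $pR-\gamma x\le0$. The bundle therefore deters, and its revenue is

$$R-(1-\gamma)\frac DN-\gamma D=R\left(\frac12-\frac{1-\gamma}{2N\gamma}\right).\qquad∎$$
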